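\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nd}{N_{\mathrm{det}}}
\newcommand{\Nr}{N_{\mathrm{ran}}}
\DeclareMathOperator{\prox}{prox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Thresholds for Faithful Discretizations of\\ Generalized Nesterov Flows with Constant Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized continuous-time models of Park, Cho and Yang evaluate the gradient at a lookahead point $X+a(Z-X)$, and their convergence guarantee is the same for every $a$. We show that the weight $a$ decides whether an algorithm can follow the model at the accelerated cost. We treat the Euclidean model for smooth convex objectives, with a constant $a\in(0,1)$ and the standard scaling of the coefficients. Let $T$ be the factor by which the guarantee has improved, and let $\gamma=(1-a)/a$.
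First, for large $T$ and small $\eps$, locating the trajectory to relative accuracy $\eps$ requires $\Omega(T^\gamma/\eps)$ gradient queries deterministically and $\Omega((T^\gamma/\eps)^{2/3})$ with randomization, already in dimension four.
Second, we give schemes that attain these bounds up to constant factors, for $a\le 2/3$ and $a\le 4/7$ respectively.
Third, a discretization that stays within any prescribed distance of the trajectory and has the rate $O(1/N^2)$ in the number $N$ of queries exists if and only if $a\ge 2/3$. With randomization, it exists if and only if $a\ge 4/7$.
\end{abstract}

\section{Introduction}

Nesterov's accelerated gradient method minimizes a smooth convex function at the rate $O(1/N^2)$ in the number $N$ of gradient evaluations \citep{nesterov1983}, and this rate is optimal \citep{nemirovski1983}. Ordinary differential equation (ODE) models have become a standard means of studying it \citep{su2016,wibisono2016,wilson2021}. Recently, \citet{park2024} collected many of these models in one family. In the Euclidean convex case it reads
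\begin{equation}\label{eq:gode}\tag{G-ODE-C}
Y=X+a(t)(Z-X),\qquad Z=X+e^{-\alpha(t)}\dot X,\qquad \dot Z=-e^{\alpha(t)+\beta(t)}\nabla f(Y).
\end{equation}
They proved that $f(X)-f^*=O(e^{-\beta})$ whenever $e^\alpha\ge\dot\beta>0$, for every lookahead weight $a(t)\in[0,1]$. They observed that for $a\equiv1$ the variable $Z$ is a gradient flow run on a faster clock. They also proposed rate-matching discretizations of the family as a topic for future work.

A rate in continuous time can be made arbitrarily fast by changing the clock. Its algorithmic value therefore depends on the number of gradients needed to follow the trajectory. The Lyapunov analysis does not reveal this number, and its conclusion does not distinguish between lookahead weights. We determine how the number depends on a constant weight, and hence for which constant weights the proposal can be carried out.

\subsection{Contributions}

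We consider a constant $a\in(0,1)$, coefficients with $e^\alpha=p\dot\beta$ for a constant $p\ge1$, and the initial normalization $e^{\beta(0)}=1/(pL)$, where $L$ is the smoothness constant. The standard scaling, used in the model (ODE-C) of \citet{park2024}, is $p=1$. Put
\[
T=e^{\beta(t)-\beta(0)},\qquad \gamma=\frac{p(1-a)}{a}.
\]
At time $t$ the model guarantees an error $O(1/T)$. Nesterov's method obtains the same guarantee with $O(\sqrt T)$ queries, so this is the budget of a rate-matching scheme. We also ask the scheme to land near $X(t)$. Without such a requirement, Nesterov's method would count as a discretization of every model.

Our results are the following.
\begin{itemize}
\item For large $T$ and small $\eps$, computing $X(t)$ to relative accuracy $\eps$ takes $\Omega(T^\gamma/\eps)$ deterministic or $\Omega((T^\gamma/\eps)^{2/3})$ randomized queries. This holds for all first-order methods in every dimension $d\ge4$ (Section~\ref{sec:lower}).
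\item The deterministic bound is attained up to a constant factor when $\gamma\ge1/2$, and the randomized bound when $\gamma\ge3/4$ (Section~\ref{sec:upper}).
\item A rate-matching discretization that lands near the trajectory exists exactly when $\gamma\le1/2$, or $\gamma\le3/4$ if randomization is allowed. For $p=1$ these conditions are $a\ge2/3$ and $a\ge4/7$ (Section~\ref{sec:main}).
\end{itemize}

The hard objective has two parts. During a short initial period, the first part makes the flow add up many hidden numbers and store the sum as a tiny displacement. The second part then magnifies this displacement by a factor of order $T^\gamma$, the largest factor that convexity permits.

\subsection{Related work}

Gradients at extrapolated points appear in the models of \citet{muehlebach2019} and \citet{alecsa2021}. A constant interpolation weight between an averaged and an unaveraged sequence is also the basis of the schedule-free methods of \citet{defazio2024}. Discretizations that retain a convergence rate were studied by \citet{wibisono2016}, \citet{zhang2018} and \citet{wilson2021}, among others. \citet{eftekhari2021} applied stabilized explicit integrators to gradient flow, with guarantees for quadratics and their perturbations. These works analyze particular schemes. \citet{park2024} proved that their model approximates Nesterov's iterates on a fixed interval as the step size vanishes, which leaves open the cost of a long interval.

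For Lipschitz initial value problems on a fixed interval, the deterministic and randomized complexities are of order $\eps^{-1}$ and $\eps^{-2/3}$; see \citet{kacewicz1984} and \citet{heinrich2008}. Our exponents of $\eps$ are these classical ones. The device of hiding a sum in small bumps also comes from this literature and goes back to \citet{bakhvalov1959}. What is new here, to our knowledge, is the sharp dependence on the horizon and on the lookahead within the class of convex objectives.

The closest results on sensitivity concern discrete algorithms. \citet{attia2021} showed that Nesterov's method can magnify a perturbation of its initial point exponentially. \citet{vansover2026} proved exponential sensitivity for mirror descent, using a transverse Hessian that rotates along a path. Our amplifier also relies on transverse rotation. We build it by prescribing trajectories and applying convex interpolation \citep{taylor2017,azagra2017}, as \citet{goujaud2023} did for cycles of the heavy-ball method. Sensitivity alone gives no query lower bound, since the algorithm knows the initial point exactly.

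For the upper bounds, we adapt the optimal-order analysis of the implicit Euler method for convex gradient flows \citep{rulla1996,nochetto2000}. Our randomized scheme is a variant of the randomized midpoint method \citep{stengle1990,shen2019}.

\section{Preliminaries}

\subsection{Convex optimization}

We write $|\cdot|$ for the Euclidean norm. A function $f:\R^d\to\R$ is \emph{admissible} if it is convex and $L$-smooth and has a minimizer $x^*$ with $|x_0-x^*|\le R$. We put $f^*=f(x^*)$. Convex $L$-smooth functions satisfy the cocoercivity inequality $L\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge|\nabla f(x)-\nabla f(y)|^2$. After $k$ steps, Nesterov's method achieves
\begin{equation}\label{eq:nag}
f(x_k)-f^*\le 4L|x_0-x^*|^2/k^2
\end{equation}
\citep[Theorem 2.2.2]{nesterov2003}. The minimizer of $f+|\cdot-x|^2/(2h)$ is denoted by $\prox_{hf}(x)$, and it is a nonexpansive function of $x$.

The following result is due to \citet{taylor2017} for finite families and to \citet{azagra2017} in general.

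\begin{lemma}\label{lem:interp}
Let $(x_i,\phi_i,g_i)_{i\in I}$ be a family in $\R^d\times\R\times\R^d$ such that
\[
\phi_i-\phi_j-\ip{g_j}{x_i-x_j}\ge\frac1{2L}|g_i-g_j|^2\qquad\forall i,j\in I.
\]
Then some convex $L$-smooth function on $\R^d$ has value $\phi_i$ and gradient $g_i$ at every $x_i$.
\end{lemma}

\subsection{The generalized model and its clock}

Throughout, $a\in(0,1)$ and $p\ge1$ are fixed, $\dot\beta>0$, $\beta(t)\to\infty$, $e^\alpha=p\dot\beta$ and $e^{\beta(0)}=1/(pL)$. The flow starts from rest, that is, $X(0)=Y(0)=Z(0)=x_0$. The letters $c$ and $C$ denote positive constants that depend only on $a$ and $p$, as do the constants implied by $O(\cdot)$.

We use $\tau=e^{\beta(t)-\beta(0)}\ge1$ as time. Along a trajectory, a prime denotes $d/d\tau$. Then \eqref{eq:gode} becomes $Z'=-\nabla f(Y)/L$ and $X'=p(Z-X)/\tau$. After rescaling $f$ and $x$, we may assume that $L=R=1$. With $g=\nabla f(Y)$ we have
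\begin{equation}\label{eq:resp}
Z'=-g,\qquad \big(\tau^p(Z-X)\big)'=-\tau^pg,\qquad Y-X=a(Z-X).
\end{equation}
In terms of $P=(X,Y)$ and $q=p/a=p+\gamma$, this is
\begin{equation}\label{eq:flow}
P'=F(\tau,P):=\frac1\tau\cL P-a\,(0,\nabla f(Y)),\qquad \cL(X,Y)=\big(q(Y-X),\,\gamma(Y-X)\big).
\end{equation}
The field $F$ is Lipschitz in $P$, so solutions are unique. When $g$ is a prescribed function of time, we call the solution of \eqref{eq:resp} the \emph{response} to $g$. While $g=0$, the point $Z$ is fixed, and $X$ and $Y$ move straight toward it.

\subsection{Stability and regularity}

We use the norm $\|P\|^2=(1-a)|X|^2+|Y|^2$ and its inner product. Since $(1-a)q=\gamma$, we have $\ip{\cL P}{P}=\gamma(|Y|^2-|X|^2)$. Cocoercivity then gives
\begin{equation}\label{eq:stab}
\ip{F(\tau,P)-F(\tau,\tilde P)}{P-\tilde P}\le\frac\gamma\tau\|P-\tilde P\|^2-a|\nabla f(Y)-\nabla f(\tilde Y)|^2 .
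\end{equation}
Thus the distance between two solutions grows by at most $(\tau/\sigma)^\gamma$ between times $\sigma$ and $\tau$.

\begin{lemma}\label{lem:apriori}
Let $f$ be admissible. Then $X$, $Y$ and $Z$ stay within distance $\sqrt2$ of $x^*$, and $f(X(\tau))-f^*\le p/\tau$. Moreover, for all $\sigma\ge1$,
\[
|\nabla f(Y(\sigma))|\le \frac C\sigma,\qquad \int_\sigma^{2\sigma}\|P''\|^2\,d\tau\le\frac C{\sigma^2}.
\]
\end{lemma}

The first assertion is the Lyapunov bound of \citet{park2024}. The lemma is proved in Appendix~\ref{app:apriori}.

\section{Query Complexity of the Generalized Model}\label{sec:main}

A \emph{first-order method} knows all the parameters and $x_0$. It learns about $f$ only through queries $x\mapsto(f(x),\nabla f(x))$ at arbitrary, adaptively chosen points. Let $\Nd(T,\eps)$ be the least query budget with which a deterministic method returns, for every admissible $f$ on $\R^d$, a point $\hat x$ with
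\begin{equation}\label{eq:task}
|\hat x-X(T)|\le\eps R .
\end{equation}
Here $X(T)$ is the position at $\tau=T$. Define $\Nr(T,\eps)$ in the same way for randomized methods that achieve \eqref{eq:task} with probability at least $2/3$ for each $f$. We abbreviate
\[
H=T^\gamma/\eps .
\]

\begin{theorem}\label{thm:lower}
There are $T_0,\eps_0>0$, depending only on $a$ and $p$, such that for $d\ge4$, $T\ge T_0$ and $0<\eps\le\eps_0$,
\[
\Nd(T,\eps)\ge cH,\qquad \Nr(T,\eps)\ge cH^{2/3}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $d$, $T\ge2$ and $0<\eps\le1/2$,
\[
\Nd(T,\eps)\le CH+C\sqrt{T/\eps}\,\ln(1/\eps).
\]
If $\gamma>1/2$, then also $\Nr(T,\eps)\le CH^{2/3}+C\sqrt{T/\eps}\,\ln(1/\eps)$.
\end{theorem}

The term $\sqrt{T/\eps}\ln(1/\eps)$ is $O(H)$ when $\gamma\ge1/2$ and $O(H^{2/3})$ when $\gamma\ge3/4$. Under the hypotheses of Theorem~\ref{thm:lower}, we therefore have
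\[
\Nd=\Theta(T^\gamma/\eps)\quad\text{if }\gamma\ge\tfrac12,\qquad\qquad
\Nr=\Theta\big((T^\gamma/\eps)^{2/3}\big)\quad\text{if }\gamma\ge\tfrac34 .
\]

We say that the model has a \emph{faithful rate-matching discretization} if, for every $\eps>0$, there is a constant $C_\eps$ with the following property. For each $T\ge2$, some method with at most $C_\eps\sqrt T$ queries returns, for every admissible $f$, a point that satisfies both \eqref{eq:task} and $f(\hat x)-f^*\le C_\eps LR^2/T$. In the randomized version, this must happen with probability at least $2/3$.

\begin{corollary}\label{cor:threshold}
Let $d\ge4$. A deterministic faithful rate-matching discretization exists if and only if $a\ge\frac{2p}{2p+1}$. A randomized one exists if and only if $a\ge\frac{4p}{4p+3}$.
\end{corollary}

\begin{proof}
The two conditions say that $\gamma\le1/2$ and $\gamma\le3/4$. They are necessary by Theorem~\ref{thm:lower}. When they hold, Theorem~\ref{thm:upper} yields \eqref{eq:task} with $C_\eps\sqrt T$ queries, for any $\eps\le1/2$.

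To control the objective value, let $\tilde f=f+|\cdot-\hat x|^2/(2\eps^2T)$. By Lemma~\ref{lem:apriori}, $\min\tilde f\le\tilde f(X(T))\le f^*+C/T$. Hence the minimizer of $\tilde f$ is within $C\eps$ of $\hat x$. By \eqref{eq:nag}, $\lceil\sqrt T\rceil$ steps of Nesterov's method on $\tilde f$, started at $\hat x$, give a point $x$ with $\tilde f(x)\le f^*+C/T$. Thus $f(x)-f^*\le C/T$ and $|x-X(T)|\le C\eps$. It remains to rescale $\eps$.
\end{proof}

For example, take $p=1$ and $e^{\beta}=t^2/(4L)$, with the origin of time moved to $t=2$. The model is then
\[
\ddot X+\frac3t\dot X+\frac1L\nabla f(X+bt\dot X)=0,\qquad b=\frac a2\in\Big(0,\frac12\Big),
\]
and the two thresholds are $b=1/3$ and $b=2/7$. For $b<1/4$ we have $\gamma>1$. In that range, following the flow deterministically is asymptotically more expensive than obtaining its guarantee by gradient descent.

\section{Lower Bounds: Summation and Amplification}\label{sec:lower}

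The hard objective is defined on $\R^4$, with coordinates $v\in\R$, $u\in\R$ and $w=(w_1,w_2)\in\R^2$. Subscripts on $X$, $Y$ and $Z$ denote the corresponding components.

\subsection{A convex function whose flow computes a sum}

The first part uses only $v$ and $w_1$, and in this subsection we write $w$ for $w_1$. Let $B$ be the closed unit disc and let $\Psi=\frac14\operatorname{dist}(\cdot,B)^2$.

\begin{lemma}\label{lem:sum}
There are constants $\tau_1>1$ and $\eta,r_0\in(0,1)$ with the following property. For each $M\ge1$ there are pairwise disjoint compact sets $U_1,\dots,U_M\subset\R^2\setminus B$ and smooth functions $\psi_j$ supported in $U_j$. For each $s\in[-1,1]^M$ and each index $j^*$, there is a smooth function $\psi^*$ supported in $U_{j^*}$ such that
\[
\tilde\Psi=\Psi+\sum_js_j\psi_j+\psi^*
\]
is convex and $\frac34$-smooth, with or without the last term, and the flow of $\tilde\Psi$ from rest at $(2,0)$ satisfies:
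\begin{enumerate}
\item[(a)] $|Y_w|\le\sqrt\eta/M$ on $[1,\tau_1]$;
\item[(b)] $X_w(\tau_1)=Y_w(\tau_1)=\eta M^{-2}\sum_js_j$;
\item[(c)] $|Y_v(\tau_1)|\le 1-r_0$ and $|Z_v(\tau_1)|\le1-r_0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sum}. The identity (b) is exact because all nonlinear effects together are smaller than the effect of one bump. They can therefore be canceled inside a single set $U_{j^*}$ of our choice.

\subsection{A convex amplifier}

Near-equality in \eqref{eq:stab} requires the difference of the $X$-components to be small compared with that of the $Y$-components. Since $X$ is a running average of $Y$, this can be arranged by making $Y_w$ rotate quickly. A steady descent along $u$ leaves enough slack in the convexity inequalities to allow the rotation.

\begin{lemma}\label{lem:amp}
Let $\tau_1$ be as above. There are constants $c_1,C_1,T_0$ such that the following holds for $T\ge T_0$ and $0<\delta\le c_1T^{-\gamma}$. There are a convex $\frac14$-smooth function $\Phi(u,w)$, a number $\rho_0$, and a vector $x_T\in\R^2$ with $|x_T|\ge c_1\delta T^\gamma$, which have the properties below. Let $(X_u,Y_u)$ be the response on $[1,\tau_1]$, from rest at $0$, to the constant gradient $\rho_0$.
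\begin{enumerate}
\item[(a)] $\nabla\Phi(Y_u(\tau),w)=(\rho_0,0)$ for $1\le\tau\le\tau_1$ and $|w|\le\sqrt\delta$.
\item[(b)] Suppose that at time $\tau_1$ a solution of \eqref{eq:flow} for $\Phi$ has this $u$-component and $X_w=Y_w=(\pm\delta,0)$. Then $|Y_w|\le C_1\delta T^\gamma$ on $[\tau_1,T]$, and $X_w(T)=\pm x_T$.
\item[(c)] $\Phi$ has a minimizer $(u^*,0)$ with $|u^*|\le C_1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:amp}. The same function $\Phi$ serves both signs, so knowing it does not help an algorithm to find the sign.

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to treat $d=4$, since the objective may ignore further coordinates. For integers $1\le k\le M$, let $\delta=\eta k/M^2$. For $s$ with $\sum_js_j=\pm k$, consider
\[
f(v,u,w)=\tilde\Psi(v,w_1)+\Phi(u,w),\qquad x_0=(2,0,0,0).
\]
This function is convex and $1$-smooth. It is minimized at $(0,u^*,0,0)$, so it is admissible with $R=2+C_1$. By scaling, it is enough to prove the bounds for this $R$.

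Put $C_0=2R/c_1$. We will choose $k$ and $M$ so that
\begin{equation}\label{eq:delta}
C_0/H\le\delta\le8C_0/H .
\end{equation}
For small $\eps_0$, Lemma~\ref{lem:amp} then applies, $C_1\delta T^\gamma\le r_0$, and $|x_T|\ge2\eps R$.

We first identify the flow of $f$. On $[1,\tau_1]$, combine the flow of Lemma~\ref{lem:sum} with $w_2=0$ and the response $(X_u,Y_u)$. Since $\sqrt\eta/M\le\sqrt\delta$, part (a) of the two lemmas shows that this solves \eqref{eq:flow}. On $[\tau_1,T]$, combine the solution in Lemma~\ref{lem:amp}(b) with the response to the zero gradient in $v$. Then $|Y_v|\le1-r_0$ and $|Y_w|\le r_0$. So $(Y_v,Y_{w_1})$ lies in $B$, where $\nabla\tilde\Psi=0$, and this also solves \eqref{eq:flow}. By uniqueness, $X_w(T)=\pm x_T$. Any output satisfying \eqref{eq:task} thus determines the sign of $\sum_js_j$. Below, a query \emph{meets} $U_j$ if its $(v,w_1)$-component lies in $U_j$.

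\emph{Deterministic methods.} Take $k=\lfloor\eta H/(4C_0)\rfloor$ and $M=2k$. For small $\eps_0$, we have $k\ge1$ and \eqref{eq:delta} holds. Run a method with at most $k$ queries on the admissible function $\Psi+\Phi$. There are $k$ sets $U_j$ that no query meets. Choose $j^*$ among their indices. Let $s_j$ be $+1$ on all these indices, or $-1$ on all of them, and let $s_j=0$ elsewhere. Both resulting functions give the same answers as $\Psi+\Phi$. The method returns the same point for both, and fails on one. Hence $\Nd>k\ge cH$.

\emph{Randomized methods.} Take $k=\lfloor(\eta H/C_0)^{1/3}\rfloor$ and $M=k^2$. For small $\eps_0$, we have $k\ge10$ and \eqref{eq:delta} holds. Draw a uniform sign, then a uniform $s\in\{-1,1\}^M$ with sum $\pm k$, and independently a uniform index $j^*$. Consider a method with $N\le M/100$ queries, and condition on its internal randomness.

Run it first on the function without $\psi^*$. This run does not depend on $j^*$, so it meets $U_{j^*}$ with probability at most $1/100$. Outside this event, it coincides with the run on $f$. Each of its queries can be answered by reading at most one entry of $s$, and we may assume that exactly $N$ distinct entries are read.

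If $n$ entries have been read and $n_+$ of them equal $1$, then the next one equals $1$ with probability
\[
\pi_\pm=\frac{(M\pm k)/2-n_+}{M-n}\in[0.44,0.56].
\]
The Kullback--Leibler divergence of one read is at most $(\pi_+-\pi_-)^2/(\pi_-(1-\pi_-))\le5/M$. By the chain rule and Pinsker's inequality, the two laws of the sequence of reads have total variation distance at most $\sqrt{1/40}<0.16$. The sign is therefore found with probability at most $0.5+0.08+0.01<2/3$. Hence $\Nr>M/100\ge cH^{2/3}$. \qed

\begin{remark}
\citet{park2024} assume a unique minimizer, and the lower bounds persist under this assumption. Replace $f$ by $(1-\mu)f+\frac\mu2|\cdot-x_0|^2$. This function is admissible, and its queries carry the same information. For fixed $T$, its flow tends to that of $f$ as $\mu\to0$, uniformly over our instances.
\end{remark}

\section{Discretization Schemes}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. It suffices to reach an error $C\eps$. Let $J=\lceil\log_2T\rceil$ and $\sigma_j=T^{j/J}$, so that $\sigma_{j+1}/\sigma_j\in[\sqrt2,2]$. For $0\le j<J$, we call $[\sigma_j,\sigma_{j+1}]$ the $j$th block.

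\subsection{A deterministic scheme}

Since $\cL^2=-p\cL$, the flow of $P'=\cL P/\tau$ from $\tau_k$ to $\tau_{k+1}=\tau_k+h$ is $I+\theta_k\cL$, where $\theta_k=(1-(\tau_k/\tau_{k+1})^p)/p$. We follow it by a proximal step:
\begin{equation}\label{eq:scheme}
X_{k+1}=X_k+q\theta_k(Y_k-X_k),\qquad Y_{k+1}=\prox_{ahf}\big(Y_k+\gamma\theta_k(Y_k-X_k)\big).
\end{equation}
By \eqref{eq:stab} with $f=0$, this map has Lipschitz constant at most $(\tau_{k+1}/\tau_k)^\gamma$ in $\|\cdot\|$.

\begin{lemma}\label{lem:block}
Start \eqref{eq:scheme} from $P(\sigma_j)$ and cross the $j$th block in $n$ equal steps. The result is within $C/n$ of $P(\sigma_{j+1})$.
\end{lemma}

The proof is in Appendix~\ref{app:block}. It does not require the step to be small compared with $1/L$.

Our scheme crosses the $j$th block in
\[
n_j=\lceil m_j^2H\sigma_j^{-\gamma}\rceil,\qquad m_j=\min\{j+1,J-j\},
\]
equal steps, and computes each proximal point with error at most $n_j^{-2}$. The errors $E_j$ at the times $\sigma_j$ satisfy $E_{j+1}\le(\sigma_{j+1}/\sigma_j)^\gamma E_j+C/n_j$. Since $\sum_jm_j^{-2}\le4$, we obtain
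\begin{equation}\label{eq:global}
E_j\le C\sigma_j^\gamma/H=C\eps(\sigma_j/T)^\gamma .
\end{equation}
The same argument applies if the scheme is started at some $\sigma_{j_0}$ with an error that obeys \eqref{eq:global}. In either case, all iterates stay within distance $C$ of $(x^*,x^*)$.

It remains to count the queries. Each proximal problem has condition number at most $1+h$, where $h\le\sigma_j/n_j$, and its center is within distance $C$ of its solution.

If $n_j\ge\sigma_j^2$, then $h\le n_j^{-1/2}$. For the center $W$, the iteration $x\mapsto W-ah\nabla f(x)$ contracts by this factor, so $O(1)$ queries suffice. If $n_j<\sigma_j^2$, we use \eqref{eq:nag} and strong convexity, by which $\lceil6\sqrt{1+h}\rceil$ steps of Nesterov's method halve the distance to the solution. Restarting it $O(\ln n_j)$ times suffices, and $\ln n_j\le2j$ in this case. The $j$th block therefore costs at most
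\[
C(j+1)n_j+C\sqrt{\sigma_jn_j}\,\ln n_j .
\]

We sum the second terms in two cases. If $\gamma<1$, put $i=J-j$. Then $\sigma_jn_j\le2i^22^{-(1-\gamma)i/2}T/\eps$ and $\ln n_j\le Ci\ln(1/\eps)$, so the sum is $O(\sqrt{T/\eps}\ln(1/\eps))$. If $\gamma\ge1$, then $\sigma_jn_j\le2J^2H$ and $J+\ln n_j\le C\ln H$, so the sum is $O(\sqrt H\ln^3H)=O(H^{2/3})$. Hence the blocks $j\ge j_0$ cost at most
\begin{equation}\label{eq:cost}
C(j_0+1)^3H\sigma_{j_0}^{-\gamma}+CH^{2/3}+C\sqrt{T/\eps}\,\ln(1/\eps).
\end{equation}
Taking $j_0=0$ proves the deterministic bound.

\subsection{A randomized scheme}

The term of order $H$ comes from the first blocks, where we now sample the field at random times. Suppose that $\gamma>1/2$, and put $\vartheta=(2\gamma-1)/4$. Let $h_*$ be a small constant. Let $j_0$ be the first $j$ with $\sigma_j^{1+\vartheta}>h_*H^{2/3}$, or $j_0=J$ if there is no such $j<J$.

For $j<j_0$, divide the $j$th block into $\lceil H^{2/3}\sigma_j^{-\vartheta}\rceil$ equal steps. Number all these steps consecutively, with $\tau_0=1$ and $h_k=\tau_{k+1}-\tau_k$. With independent uniform variables $\xi_k\in[0,1]$, set
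\begin{equation}\label{eq:random}
V_k=F\big(\tau_k+\xi_kh_k,\;P_k+\xi_kh_kV_{k-1}\big),\qquad P_{k+1}=P_k+h_kV_k,
\end{equation}
where $P_0=P(1)$ and $V_{-1}=F(1,P_0)$.

\begin{lemma}\label{lem:random}
If $h_*$ is small enough, then $\E\|P_k-P(\tau_k)\|^2\le C\tau_k^{2\gamma}/H^2$ whenever $\tau_k\le\sigma_{j_0}$.
\end{lemma}

The proof is in Appendix~\ref{app:random}. This phase uses $O(H^{2/3})$ queries. By Markov's inequality, \eqref{eq:global} holds at $j_0$ with probability at least $2/3$. If $j_0=J$, we are done.

Otherwise, we continue with the deterministic scheme, and stop it if it exceeds the budget \eqref{eq:cost}. Since $1+\vartheta<2\gamma$, we have
\[
(j_0+1)^3\sigma_{j_0}^{-\gamma}\le C\sigma_{j_0}^{-(1+\vartheta)/2}\le CH^{-1/3}.
\]
The first term of \eqref{eq:cost} is thus $O(H^{2/3})$. This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Concluding Remarks}

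Models that share a Lyapunov function and a convergence guarantee can differ by an arbitrary power of $T$ in the cost of following them. For the Euclidean convex model with constant lookahead and the standard scaling, the accelerated cost suffices exactly when $a\ge2/3$, or $a\ge4/7$ with randomization. Below these thresholds, a scheme with the accelerated cost must move away from the trajectory on some objective. Such a scheme may still be a good optimization method.

We have not treated time-varying weights, which include the vanishing weight associated with Nesterov's method itself. The uniformly convex model and non-Euclidean geometries are also outside our results. Finally, our bumps have large third derivatives, so the thresholds may change for objectives with a prescribed Lipschitz constant for the Hessian.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:apriori}}\label{app:apriori}

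Let $g=\nabla f(Y)$. Convexity gives
\[
\ip g{Y-x^*}\ge f(Y)-f^*\ge f(X)-f^*+a\ip{\nabla f(X)}{Z-X},
\]
and monotonicity gives $\ip g{Z-Y}\ge(1-a)\ip{\nabla f(X)}{Z-X}$. Adding these inequalities shows that $\frac12|Z-x^*|^2+\frac\tau p(f(X)-f^*)$ is nonincreasing. Its initial value is at most $1$. Since $X$ and $Y$ are averages of past values of $Z$, the first assertion follows.

Write $Y'=b-ag$ with $b=\gamma(Y-X)/\tau$. Then $|b|+|X'|\le C/\tau$ and $|b'|\le C/\tau^2+C|Y'|/\tau$. The function $g$ is locally Lipschitz in time, and cocoercivity gives $\ip{g'}{Y'}\ge|g'|^2$ almost everywhere. With $\phi=f(Y)-f^*$, we obtain
\[
\big(\tfrac12|Y-x^*|^2\big)'\le-a\phi+\frac C\tau,\qquad
\phi'\le-\frac{|Y'|^2}{2a}+\frac C{\tau^2},\qquad
\big(\tfrac12|Y'|^2\big)'\le-a|g'|^2+\frac{C|Y'|^2}\tau+\frac C{\tau^3}.
\]

Let $\sigma\ge8$. The first inequality yields a time in $[\sigma/8,\sigma/4]$ at which $\phi\le C/\sigma$. The second then gives $\int_{\sigma/4}^{2\sigma}|Y'|^2\le C/\sigma$, and hence a time in $[\sigma/4,\sigma]$ at which $|Y'|\le C/\sigma$. Integrating the third from that time gives $|Y'|\le C/\sigma$ on $[\sigma,2\sigma]$ and $\int_\sigma^{2\sigma}|g'|^2\le C/\sigma^2$. For $\sigma<8$, these two bounds follow from $|g|\le\sqrt2$ and $|g'|\le|Y'|$. Finally, $ag=b-Y'$ and $\|P''\|\le C/\tau^2+|g'|$. \qed

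\subsection{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

We have $\nabla\Psi(x)=k(|x|^2)x$, where $k(t)=\frac12\max\{1-t^{-1/2},0\}$ is Lipschitz on $[0,\infty)$. Outside $B$, the Hessian of $\Psi$ has eigenvalues $1/2$ and $k(|x|^2)>0$.

\emph{The unperturbed flow.} The flow of $\Psi$ from $(2,0)$ stays on the $v$-axis. Let $v_0=Y_v$. By Lemma~\ref{lem:apriori} with $x^*=(1,0)$, both $v_0$ and $Z_v$ are at least $1-\sqrt2$. So $\partial_v\Psi\ge0$ along the flow, with strict inequality initially. By \eqref{eq:resp}, $Z_v<Y_v<X_v$ for $\tau>1$, and $X_v-Y_v\ge c\tau^{-p}$ for $\tau\ge2$. By \eqref{eq:flow}, $v_0'<0$ for all $\tau\ge1$.

The flow reaches $v_0=1$ at a finite time $\tau_*$. Otherwise, $(v_0-1)'\le-\frac a2(v_0-1)$ would force exponential decay, whereas
\[
v_0(\tau)-1\ge\int_\tau^\infty\frac\gamma t(X_v-Y_v)\,dt\ge c\tau^{-p}\qquad(\tau\ge2).
\]
Put $\tau_1=\tau_*+1$. Then $v_0(\tau_1)$ and $Z_v(\tau_1)$ lie in $(-1,1)$.

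\emph{The linear response.} Let $k_0=k(v_0^2)$. For an input $\iota(\tau)$, consider the planar system
\begin{equation}\label{eq:lin}
P_w'=\frac1\tau\cL P_w+a\,(0,\,\iota-k_0Y_w),\qquad P_w(1)=0 .
\end{equation}
Let $A(\tau)$ be its matrix, $\mathcal U$ its transition matrix, and $e_2=(0,1)$. Then $P_w(\tau_1)=\int_1^{\tau_1}\Gamma\iota\,d\tau$, where $\Gamma(\tau)=a\,\mathcal U(\tau_1,\tau)e_2$. We have $\Gamma'=-a\,\mathcal U(\tau_1,\tau)A(\tau)e_2$, and the first entry of $Ae_2$ is $q/\tau\ne0$. Thus $\Gamma$ and $\Gamma'$ are linearly independent.

Consequently, $\Gamma$ takes two linearly independent values in $(1,\tau_*)$. Choose short disjoint closed intervals $I_1,I_2\subset(1,\tau_*)$ around the corresponding times. If they are short enough, every matrix whose $i$th column lies in the convex hull of $\Gamma(I_i)$ has an inverse of norm at most $C$.

Divide each interval $v_0(I_i)\subset(1,2)$ into $M$ equal cells. In the interior of each cell, place a rescaled copy of one fixed smooth nonnegative bump, with height $1/M$. The time integral of such a bump along $v_0$ lies between $c/M^2$ and $C/M^2$. Hence, for $\xi\in\R^2$, there is a linear combination $b_j^\xi$ of the two bumps with index $j$, depending linearly on $\xi$, such that
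\begin{equation}\label{eq:bumps}
\int_1^{\tau_1}\Gamma(\tau)\,b_j^\xi(v_0(\tau))\,d\tau=\frac\xi{M^2},\qquad
|\partial_v^lb_j^\xi|\le C|\xi|M^{l-1}\quad(l=0,1,2).
\end{equation}

\emph{The perturbed function.} Fix a smooth function $\chi$ supported in $[-2,2]$ with $\chi(x)=x$ on $[-1,1]$. Given $\xi_1,\dots,\xi_M$ with $|\xi_j|\le3\eta$, set
\[
b=\sum_jb_j^{\xi_j},\qquad \tilde\Psi(v,w)=\Psi(v,w)-b(v)\chi(Mw)/M .
\]
Let $U_j$ be the union of the supports of the two bumps with index $j$, multiplied by $[-2,2]$. The perturbation has gradient $O(\eta/M)$ and Hessian $O(\eta)$. It is supported in a fixed compact set on which $\nabla^2\Psi\succeq cI$. For small $\eta$, the function $\tilde\Psi$ is therefore convex and $\frac34$-smooth.

Write $(v,w)$ for the $Y$-component of its flow. By Gr\"onwall's inequality, the perturbed and unperturbed states differ by $O(\eta/M)$ on $[1,\tau_1]$, and so do their time derivatives. For small $\eta$, this gives (a) and (c). It also gives $v'\le-c$ and $|w|\le1/M$. Thus the perturbation equals $-b(v)w$ along the flow.

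\emph{The nonlinear error.} The function $v'$ is $C$-Lipschitz, and $b$, $w$ and $w'$ are all $O(\eta/M)$. Integration by parts gives
\[
\int_1^\tau\partial_vb(v)\,w\,dt=\Big[b(v)\frac w{v'}\Big]_1^\tau-\int_1^\tau b(v)\Big(\frac w{v'}\Big)'dt=O(\eta^2/M^2).
\]
Moreover, $\partial_v\Psi(v,w)-\partial_v\Psi(v,0)=O(w^2)$. The integral form of Gr\"onwall's inequality, applied to the $v$-components, yields $|v-v_0|\le C\eta^2/M^2$. It follows that
\[
\partial_w\tilde\Psi(v,w)=k(v^2+w^2)w-b(v)=k_0w-b(v_0)+O(\eta^3/M^2).
\]
By \eqref{eq:lin} and \eqref{eq:bumps},
\[
P_w(\tau_1)=M^{-2}\Big(\sum_j\xi_j+\mathcal E\Big),\qquad|\mathcal E|\le C\eta^3\le\eta,
\]
where $\mathcal E$ depends continuously on $\xi_1,\dots,\xi_M$.

Take $\xi_j=\eta s_j(1,1)$, which defines the functions $\psi_j$. Add to $\xi_{j^*}$ a vector $\theta$ with $|\theta|\le\eta$, which defines $\psi^*$. By Brouwer's theorem, the map $\theta\mapsto-\mathcal E$ has a fixed point in this disc. For that $\theta$, statement (b) holds. \qed

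\subsection{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

Identify the $w$-plane with $\mathbb C$, with its real inner product. Let $\kappa=\min\{1/3,\gamma/5\}$. Fix $r$ with $1<r<q/\gamma=1/(1-a)$. Then fix $\lambda_0\in(0,1]$ and $\ell_0>0$ so that
\begin{equation}\label{eq:choices}
(q-\gamma r)(1-r)+\lambda_0r<0,\qquad (1+r)e^{-p\ell_0}\le\tfrac12\big(1-(1-a)r\big).
\end{equation}
Put $\tau_2=\max\{2\tau_1,48/(\lambda_0a)\}$ and $T_0=\tau_2e^{\ell_0+3}$. The number $\nu=\delta(T/\tau_2)^\gamma$ can be made as small as needed by decreasing $c_1$.

\emph{The transverse motion.} On $[\tau_2,T]$, use the variable $\ell=\ln(\tau/\tau_2)\in[0,S]$, where $S=\ln(T/\tau_2)$. In this proof, a dot denotes $d/d\ell$. Let $\varphi$ be continuous, equal to $0$ at $0$ and on $[S-\ell_0,S]$, equal to $1$ on $[1,S-\ell_0-1]$, and affine on the two remaining intervals. Set
\[
\Omega=e^{\kappa\min\{\ell,S-\ell\}},\qquad\lambda=\lambda_0\varphi/\Omega,\qquad\omega=\varphi\Omega .
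\]
Define $x$, $y$ and $G$ by $x=y=\delta$ at $\ell=0$ and
\[
\dot x=q(y-x),\qquad\dot y=\gamma(y-x)-(\lambda-i\omega)y,\qquad G=\frac{(\lambda-i\omega)y}{a\tau}.
\]
For $\tau\le\tau_2$, put $x=y=\delta$ and $G=0$. Then $(x,y)$ is the response to $G$.

The ratio $\zeta=x/y$ starts at $1$ and satisfies
\begin{equation}\label{eq:riccati}
\dot\zeta=(q-\gamma\zeta)(1-\zeta)+(\lambda-i\omega)\zeta,\qquad
\frac{d}{d\ell}\ln|y|=\gamma-\lambda-\gamma\operatorname{Re}\zeta .
\end{equation}
On the circle $|\zeta|=r$, we have $\frac d{d\ell}|\zeta|\le q-(q+\gamma)r+\gamma r^2+\lambda_0r<0$ by \eqref{eq:choices}. Hence $|\zeta|\le r$ throughout, and $y$ never vanishes.

Where $\varphi=1$, equation \eqref{eq:riccati} gives $i\zeta=(O(1)-\dot\zeta)/\Omega$. The function $1/\Omega$ has integral at most $2/\kappa$ and total variation at most $2$. The set where $\varphi\ne1$ has length $\ell_0+2$. Integration by parts therefore gives $|\int_0^\ell\zeta|\le C$ for all $\ell$. Since also $\int\lambda\le C$, we conclude that
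\begin{equation}\label{eq:growth}
c\nu(\tau/T)^\gamma\le|y|\le C\nu(\tau/T)^\gamma\qquad\text{on }[\tau_2,T].
\end{equation}

For $\ell\ge S-\ell_0$, we have $G=0$. There $z=(y-(1-a)x)/a$ is constant, and $x-z$ decays like $e^{-p\ell}$. At $\ell=S-\ell_0$,
\[
|z|\ge\big(1-(1-a)r\big)|y|/a,\qquad|x-z|\le(1+r)|y|/a .
\]
By \eqref{eq:choices} and \eqref{eq:growth}, the final value $x_T$ of $x$ satisfies $|x_T|\ge|z|/2\ge c\nu$.

From now on, all functions are regarded as functions of $\tau$. Let $m(\tau)=(\tau/T)^\kappa$. On $[\tau_2,T]$, we have $\Omega\le1/m$, $\Omega^3\le\tau/\tau_2$ and $|y|\le C\nu m^5$. Therefore
\begin{equation}\label{eq:sizes}
|y'|+|G|\le\frac{C\nu m^4}\tau,\qquad|G'|\le\frac{C\nu m^3}{\tau^2}.
\end{equation}
Also, $\ip Gy=\lambda|y|^2/(a\tau)$ and $\lambda^2+\omega^2\le2\varphi\Omega^2$. Hence
\begin{equation}\label{eq:margin}
\ip Gy\ge\frac{\lambda_0a\tau}{2\Omega^3}|G|^2\ge\max\{24,\;c\tau m^3\}\,|G|^2 .
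\end{equation}

\emph{The longitudinal motion.} Let $\rho=-m/\tau$ on $[\tau_2,T]$, and let $\rho=\rho_0:=-m(\tau_2)/\tau_2$ on $[1,\tau_2]$. Let $u(\tau)$ be the $Y$-component of the response to $\rho$ from rest at $0$. By \eqref{eq:resp} and \eqref{eq:flow},
\[
u'\ge a|\rho|,\qquad0\le u\le\int_1^T|\rho|\le1+1/\kappa .
\]
For the purpose of interpolation only, extend the curves continuously to $[T,2T]$ by $u'=1/T$, $\rho'=1/T^2$, $y'=0$ and $G=0$. Then $\rho(2T)=0$. On $[\tau_2,T]$ we have $\rho'=(1-\kappa)m/\tau^2$. For small $\nu$, it follows from \eqref{eq:sizes} that, almost everywhere on $[1,2T]$,
\begin{equation}\label{eq:dominate}
0\le\rho'\le u'/48,\qquad|y'|\le u'/2,\qquad|G'|\le\rho'/2 .
\end{equation}

\emph{The data.} Let $\phi(\tau)=\int_1^\tau(\rho u'+\ip G{y'})\,dt$. We prescribe two branches of triples (point, value, gradient),
\[
\big((u,\pm y),\;\phi,\;(\rho,\pm G)\big)(\tau),\qquad1\le\tau\le2T,
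\]
together with the patch
\[
\big((u(\tau),w),\;\phi(\tau),\;(\rho_0,0)\big),\qquad1\le\tau\le\tau_1,\quad|w|\le\sqrt\delta .
\]
We verify the inequality of Lemma~\ref{lem:interp} with $1/(2L)=2$, where $i$ is a triple at time $\tau$ and $j$ is a triple at time $\sigma$. The two times may be in either order. Put $\Delta=\rho(\tau)-\rho(\sigma)$. By \eqref{eq:dominate},
\[
D_0:=\int_\sigma^\tau(\rho(t)-\rho(\sigma))u'(t)\,dt\ge24\Delta^2 .
\]

\emph{Pairs on one branch.} The left side of the inequality is
\[
D=D_0+\int_\sigma^\tau\ip{G(t)-G(\sigma)}{y'(t)}\,dt\ge\tfrac34D_0 .
\]
The right side is at most $\frac52\Delta^2$, so the inequality holds. Only \eqref{eq:dominate} was used.

\emph{Pairs involving the patch.} All triples with time at most $\tau_2$ come from the linear function $(u,w)\mapsto\rho_0u$, so pairs of them satisfy the inequality. To compare a patch triple at $w$ with a later triple on a branch, modify the transverse component of that branch. Let it equal $w$ on $[1,\tau_1]$ and move affinely to $\pm\delta$ on $[\tau_1,\tau_2]$. This does not change $\phi$, since $G=0$ there. The transverse speed is at most $4\sqrt\delta/\tau_2\le4\sqrt\nu\,m(\tau_2)/\tau_2$, which is at most $u'/2$ for small $\nu$. The previous case therefore applies.

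\emph{Pairs on opposite branches.} The left side is
\[
D+2\ip{G(\sigma)}{y(\tau)}\ge\tfrac34D_0+2\ip{G(\sigma)}{y(\sigma)}-2|G(\sigma)|\,|y(\tau)-y(\sigma)| .
\]
By \eqref{eq:margin} and \eqref{eq:dominate}, the right side is
\[
2\Delta^2+2|G(\sigma)+G(\tau)|^2\le3\Delta^2+16|G(\sigma)|^2\le\tfrac14D_0+\ip{G(\sigma)}{y(\sigma)} .
\]
It thus suffices to show that
\begin{equation}\label{eq:cross}
\int\Big(2|G(\sigma)|\,|y'(t)|-\tfrac12|\rho(t)-\rho(\sigma)|\,u'(t)\Big)dt\le\ip{G(\sigma)}{y(\sigma)},
\end{equation}
where the integral is over the interval between $\sigma$ and $\tau$.

We may assume that $G(\sigma)\ne0$, so that $\sigma\in(\tau_2,T)$. The integrand can be positive only if $t\in[\tau_2,T]$ and
\[
|\rho(t)-\rho(\sigma)|\le2|G(\sigma)|\le C\nu|\rho(\sigma)| .
\]
On $[\tau_2,T]$, the function $\rho$ is a multiple of $t^{\kappa-1}$. For small $\nu$, such times $t$ therefore lie in $[\sigma/2,2\sigma]$ and form a set of length at most $C|G(\sigma)|\sigma^2/m(\sigma)$. By \eqref{eq:sizes}, the integral is at most $C\nu\sigma m(\sigma)^3|G(\sigma)|^2$. For small $\nu$, inequality \eqref{eq:cross} now follows from \eqref{eq:margin}.

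\emph{Conclusion.} Lemma~\ref{lem:interp} provides $\Phi$. The patch gives (a). The prescribed responses solve \eqref{eq:flow} for $\Phi$ up to time $T$. Together with uniqueness and \eqref{eq:growth}, this gives (b). The gradient of $\Phi$ vanishes at both points $(u(2T),\pm y(T))$, so their midpoint is a minimizer. This gives (c). \qed

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

Write $\sigma=\sigma_j$, so that $h\le\sigma/n$. The scheme fixes $(x^*,x^*)$, and hence its iterates stay within distance $C$ of this point. We also have $\theta_k=h/\tau_k+O(h^2/\sigma^2)$.

Let $g_k=\nabla f(Y_k)$, $b_k=\gamma\theta_k(Y_k-X_k)$, $b_{-1}=b_0$ and $d_k=b_{k-1}-ahg_k$. Then $d_k=Y_k-Y_{k-1}$ for $k\ge1$, and $|d_0|\le C/n$ by Lemma~\ref{lem:apriori}. Moreover,
\[
d_{k+1}+ah(g_{k+1}-g_k)=d_k+b_k-b_{k-1},\qquad|b_k-b_{k-1}|\le C/n^2+C|d_k|/n .
\]
Put $\mu_k=ah\ip{g_{k+1}-g_k}{d_{k+1}}$, which is nonnegative by monotonicity. Squaring the identity gives
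\[
|d_{k+1}|^2+2\mu_k\le|d_k+b_k-b_{k-1}|^2 .
\]
It follows first that $|d_k|\le C/n$ for $k\le n$, and then, by summation, that $\sum_k\mu_k\le C/n^2$.

Let $\hat P=(\hat X,\hat Y)$ be the piecewise linear interpolant of the iterates. On $(\tau_k,\tau_{k+1})$,
\[
\hat P'=\frac1\tau\cL\hat P-a(0,g_{k+1})+O\Big(\frac1{n\sigma}\Big).
\]
The gradient inequalities at $Y_{k+1}$ and at $Y=Y(\tau)$ give
\[
-\ip{g_{k+1}-\nabla f(Y)}{\hat Y-Y}\le f(\hat Y)-f(Y_{k+1})-\ip{g_{k+1}}{\hat Y-Y_{k+1}} .
\]
The right side is convex and nonnegative in $\hat Y$, and it vanishes at $Y_{k+1}$. It is therefore bounded by its value at $Y_k$, which is at most $\mu_k/(ah)$. For $e=\hat P-P$, we obtain
\[
(\|e\|^2)'\le\frac C\sigma\|e\|^2+\frac C{n^2\sigma}+\frac{2\mu_k}h .
\]
Since $e(\sigma)=0$, Gr\"onwall's inequality gives $\|e\|^2\le C/n^2$ on the block. \qed

\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}

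The steps satisfy $h_{k-1}\le h_k\le Ch_{k-1}$. In the $j$th block, $h_k\le\sigma_j^{1+\vartheta}H^{-2/3}\le h_*$. Put $\tilde\tau_k=\tau_k+\xi_kh_k$ and $\tau_{-1}=\tilde\tau_{-1}=1$, and define
\[
e_k=P_k-P(\tau_k),\qquad D_k=V_k-P'(\tilde\tau_k),\qquad\varrho_k=h_k\int_{\tau_{k-1}}^{\tau_{k+1}}\|P''\|\,d\tau .
\]
Then $e_0=D_{-1}=0$. We have $e_{k+1}=e_k+h_kD_k+\zeta_k$, where
\[
\zeta_k=h_kP'(\tilde\tau_k)-P(\tau_{k+1})+P(\tau_k).
\]
The variable $\zeta_k$ has mean zero, is independent of $e_k$, and satisfies $\|\zeta_k\|\le\varrho_k$. The point at which \eqref{eq:random} evaluates $F$ equals $P(\tilde\tau_k)+e_k+r_k$, where $\|r_k\|\le h_k\|D_{k-1}\|+\varrho_k$.

By \eqref{eq:flow},
\[
\tfrac12\|F(\tau,P)-F(\tau,\tilde P)\|^2\le a|\nabla f(Y)-\nabla f(\tilde Y)|^2+C\tau^{-2}\|P-\tilde P\|^2 .
\]
Combining this with \eqref{eq:stab} gives
\[
\ip{D_k}{e_k+r_k}\le\Big(\frac\gamma{\tau_k}+\frac C{\tau_k^2}\Big)\|e_k+r_k\|^2-\frac12\|D_k\|^2 .
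\]
We use $\|e+r\|^2\le(1+1/\tau)\|e\|^2+(1+\tau)\|r\|^2$ and $|\ip Dr|\le\frac14\|D\|^2+\|r\|^2$ to obtain
\[
\ip{D_k}{e_k}\le\Big(\frac\gamma{\tau_k}+\frac C{\tau_k^2}\Big)\|e_k\|^2-\frac14\|D_k\|^2+C\|r_k\|^2 .
\]
With $\Lambda_k=1+2\gamma h_k/\tau_k+Ch_k/\tau_k^2$, expanding $\|e_{k+1}\|^2$ now yields
\[
\E\|e_{k+1}\|^2+\Big(\frac{h_k}2-2h_k^2\Big)\E\|D_k\|^2\le\Lambda_k\E\|e_k\|^2+Ch_k^3\E\|D_{k-1}\|^2+C\varrho_k^2 .
\]
Let $W_0=0$ and $W_k=\E[\|e_k\|^2+\frac14h_{k-1}\|D_{k-1}\|^2]$ for $k\ge1$. For small $h_*$, we have $W_{k+1}\le\Lambda_kW_k+C\varrho_k^2$.

Since $h/\tau\le\ln(1+h/\tau)+h^2/\tau^2$ and $\sum_kh_k/\tau_k^2\le C$, we have $\prod_{i\le l<k}\Lambda_l\le C(\tau_k/\tau_i)^{2\gamma}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:apriori}, the sum of $\varrho_k^2$ over the $j$th block is at most
\[
C\big(\sigma_j^{1+\vartheta}H^{-2/3}\big)^3\sigma_j^{-2}=C\sigma_j^{1+3\vartheta}H^{-2}.
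\]
Therefore $W_k\le C\tau_k^{2\gamma}H^{-2}\sum_j\sigma_j^{1+3\vartheta-2\gamma}$. The exponent in the sum equals $-\vartheta<0$, so the sum is bounded. \qed

\end{document}
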